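# The Price of Pooling Simulators in Betting Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider certifying the mean of a bounded performance measure from i.i.d. real trials by betting. A bank of simulators is pooled into one forecast, the forecast sets a clipped Kelly stake against each candidate mean, and the surviving candidates form an anytime-valid certificate. Existing efficiency guarantees for such methods concern wealth. This paper determines the asymptotic *widths* they can reach, over all banks, trust rules, online adaptive simulators and Kelly fractions. The lower bounds hold for almost every exponential tilt of any non-degenerate real distribution (e.g., almost every success rate). There are three contributions. (i) Let $tw_t^2$ be nondecreasing. If $\sum_t t^{-3}w_t^{-4}<\infty$, some pooled method has width $O(w_t)$ almost surely. Otherwise, every pooled method has that width with probability at most the error level $\alpha$. The threshold thus lies at $(\log t)^{1/4}/\sqrt t$, up to iterated logarithms. (ii) Pooled methods with exponentially growing wealth face the worse barrier $\sqrt{\log t/t}$. At full Kelly with consistent moments, the width is at least $(2-o(1))\sigma\sqrt{\log t/t}$ unless the true mean is rejected, and a method with no simulators attains this. (iii) Blending the bank with the data and declining to bet near the forecast gives iterated-logarithm width and vanishing average wealth regret, for any bank.

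**Notation:** $z_+=\max\{z,0\}$, and $\varphi$ is the standard normal density. $|\mathcal C|$ is the length of an interval, with $|\emptyset|=0$. $f_t\sim g_t$ means $f_t/g_t\to1$. For large $t$, $L_t=\sqrt{t\log\log t}$. Constants in almost sure (a.s.) bounds may be random.

## I. Introduction

Consider an operator who tests a robot until its performance is known precisely enough. The operator may build any number of simulators, retune them after each trial, and combine them in any way. What matters in the end is how narrow the reported interval is. **The central finding of this paper is that merging the simulators into one forecast limits that width, however well they are built, and that the limit can be characterized exactly.**

Formally, let $x_1,x_2,\ldots$ be i.i.d. real trials from $P$, with scores $y_t=\psi(x_t)\in[0,1]$ of mean $\mu^*$ and variance $\sigma^2>0$. Let $\hat\mu_t$ and $\hat\sigma_t^2$ be the empirical mean and uncorrected empirical variance. The information $\mathcal F_t$ consists of $x_1,\ldots,x_t$ and all simulator randomness. The latter is independent of the trials and has a fixed law.

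### A. Betting Certificates (without "Simulators")

Fix $\alpha,\delta\in(0,1)$. An *account* chooses jointly measurable, predictable stakes $\lambda_t(\mu)$ against all candidates $\mu\in(0,1)$. Its wealth is

$$M_t(\mu)=\prod_{s\le t}\big[1+\lambda_s(\mu)(y_s-\mu)\big],\qquad \lambda_s(\mu)\in\Big[-\tfrac{1-\delta}{1-\mu},\tfrac{1-\delta}{\mu}\Big].\tag{1}$$

Write $\mathrm{clip}_\delta$ for projection onto this range. A *rule* splits its initial wealth among finitely many accounts, and $M_t$ then denotes their weighted average. A candidate is *rejected* once its wealth reaches $1/\alpha$, and the certificate is

$$\mathcal C_t=\mathrm{hull}\{\mu:\max_{s\le t}M_s(\mu)<1/\alpha\}.\tag{2}$$

*1) Plug-in stakes:* Waudby-Smith and Ramdas [2] introduced the hedged method, whose stakes depend on $\mu$ only through clipping. They also introduced GRAPA and aGRAPA, which apply Kelly's criterion [3] to the empirical distribution and to its first two moments. Wang, Agrawal and Ramdas [4] showed that such methods go bankrupt at the true mean, because their squared stakes are not summable. Much earlier, Robbins and Siegmund [5] analyzed particular plug-in tests of one Gaussian null, including tests with thresholded estimates.

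*2) Mixtures of stakes:* Infinite mixtures reach the iterated-logarithm width $\sqrt{\log\log t/t}$ [6], [7], and can also have optimal wealth growth [8]. Orabona [9] characterizes mixing priors through expected rejection times. The general lower bounds of [10], [11] apply to these mixtures too, so they cannot reveal any further cost of plug-in stakes.

### B. Betting Certificates (with "Simulators")

Chen and Weng [1], building on [12], use trust weights to merge a simulator bank into a mean $m_t$ and a variance $v_t$. Up to a Kelly fraction, they bet the *moment stake*

$$h_t(\mu)=\mathrm{clip}_\delta\Big\{\frac{m_t-\mu}{v_t+(m_t-\mu)^2}\Big\}.\tag{3}$$

Kilian, Cortinovis and Caron [13] use a whole predictive law $Q_t$ on $[0,1]$, whose mean and variance are again denoted $m_t,v_t$. They bet the *exact stake*

$$h_t(\mu)=\arg\max_\lambda\ \mathbb E_{Y\sim Q_t}\log[1+\lambda(Y-\mu)],\tag{4}$$

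with $\lambda$ in the range of (1).

Both works measure efficiency by wealth regret against an oracle that knows $P$. In [1], regret stands in for tightness and guides bank design. That paper asks how a family of simulators should be built and combined, and it lists online adaptive simulators and new betting mechanisms as future work. To my knowledge, the best width available in this design space has not been determined, nor whether small regret leads to it.

## II. Main Method

This section makes three advances.

(i) It gives a necessary and sufficient condition for a width to be attainable by pooled betting (Theorem 1).

(ii) It shows that fast wealth growth and the best width are incompatible for pooled betting, and it computes the exact width at full Kelly (Theorems 2 and 3).

(iii) It gives a modified stake that escapes both limits (Theorem 4).

The lower bounds use Rissanen's principle that no forecaster beats the parametric rate outside a null set of parameters [14], [15]. The new step is to convert this principle into a budget on widths, for arbitrary data-dependent stake sizes. **All proofs are in the supplementary material.**

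### A. The pooled betting rules

A *pooled rule* is a single account with $\lambda_t=\kappa_th_t$, where $h_t$ is given by (3) or (4). The forecast and the fraction $\kappa_t\in[0,1]$ are arbitrary predictable quantities that do not depend on $\mu$, with $m_t\in[0,1]$ and $v_t>0$. The bank may therefore be infinite, and it may be rebuilt from the real test logs at every round.

The main lower bound needs only one property of these rules. An account has *order* $p\ge0$ if there is a predictable $m_t$ with the following property. For every compact $J\subset(0,1)$, some deterministic $A_J\ge1$ satisfies

$$|\lambda_t(\mu)|\le A_J\max\Big\{1,\frac{|m_t-\mu|}{|m_t-\mu'|}\Big\}^{p}|\lambda_t(\mu')|\tag{5}$$

for all $t$ and all $\mu,\mu'\in J$ with $\mu'\ne m_t$. A rule has order $p$ if all its accounts do. In words, stakes grow at most like the $p$-th power of the distance from the forecast.

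**Lemma 1** [Orders of existing methods]. *Every pooled rule has order one, as does Algorithm 1 of [1]. Stakes that depend on $\mu$ only through clipping have order zero.*

The upper bounds for pooled rules, and their improvement, use the following algorithm. Its blending step follows [13].

---

**Algorithm 1: Blended Betting with an Optional Dead Zone**

1. **Given:** any bank and trust rule, $n_0>0$, $\delta\in[1/2,1)$, fractions $\kappa_t$, and predictable radii $r_t\ge0$.
2. **For** $t=1,2,\ldots$, do steps 3–6.
3. Obtain the trust-weighted moments $m_t^{\rm sim}\in[0,1]$ and $v_t^{\rm sim}\in(0,1/4]$.
4. Blend them with the real data:
$$m_t=\frac{n_0m_t^{\rm sim}+(t-1)\hat\mu_{t-1}}{n_0+t-1},\qquad v_t=\frac{n_0v_t^{\rm sim}+(t-1)\hat\sigma^2_{t-1}}{n_0+t-1}.$$
5. Set $d_t(\mu)=\mathrm{sign}(m_t-\mu)(|m_t-\mu|-r_t)_+$ and
$$\lambda_t(\mu)=\kappa_t\,\mathrm{clip}_\delta\big\{d_t(\mu)/[v_t+d_t(\mu)^2]\big\}.$$
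6. Observe $y_t$, update (1), and output (2).

---

With $r_t\equiv0$, this is a pooled rule. If also $\kappa_t\equiv1$ and the bank is replaced by the constants $(1/2,1/4)$, it is a version of aGRAPA.

### B. The coverage guarantee

Coverage is the standard consequence of Ville's inequality [16], as in [1], [2].

**Proposition 1** [Anytime-valid coverage]. *For every rule, including Algorithm 1, $\mu^*$ is never rejected with probability at least $1-\alpha$.*

### C. The tightness guarantee

#### 1) Defining a typical real distribution

A simulator might happen to have exactly the real moments, so a lower bound must allow exceptions. Fix any trial distribution $P_0$ with a non-constant score, and define its *tilts*

$$dP_\theta=e^{\theta\psi-\Lambda(\theta)}\,dP_0,\qquad\theta\in\mathbb R,$$

where $\Lambda$ normalizes. Under $P_\theta$, we have $\mu^*=\Lambda'(\theta)$ and $\sigma^2=\Lambda''(\theta)$. Write $\mathbb P_\theta$ for the law of the whole experiment.

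"Almost every tilt" refers to Lebesgue measure on $\theta$. The null set may depend on the rule and on the target width. The rule is even allowed to know $P_0$.

#### 2) The attainable width in general

Two lemmas drive the analysis. The first says that a rule has a finite budget to spend on narrow certificates.

**Lemma 2** [Width budget]. *Fix $P_0$, a bounded interval $\Theta$, and a rule of order $p$. There are $w_0>0$ and $\beta_j\ge0$ with $\sum_{j\ge0}\beta_j\le1$ such that, for every $\epsilon\in(0,1)$,*

$$\int_\Theta\big[\mathbb P_\theta(|\mathcal C_{2^j}|\le\epsilon w)-\alpha\big]_+\varphi(\theta)\,d\theta\le3\epsilon+C_\epsilon(2^jw^2)^{p+1}\beta_j\tag{6}$$

*whenever $2^{-j/2}\le w\le w_0$. The constants $w_0,C_\epsilon$ depend on the rule only through $\alpha,\delta,p$, the constants $A_J$, and the number of accounts.*

Here is the idea. Rejecting candidates at distance $w$ by round $t$ takes stakes of size about $1/(tw)$. The forecast misses $\mu^*$ by about $t^{-1/2}$, so (5) forces stakes of about $(tw)^{-1}(tw^2)^{-p/2}$ against the truth as well. Over one doubling of $t$, their squares add up to $(tw^2)^{-p-1}$. The resulting losses also fall on the candidates near $\mu^*$, which must be rejected later.

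The second lemma describes wealth near the true mean. Put

$$\Delta=\mu^*-\mu,\qquad e_t=m_t-\mu^*,\qquad E_t=\sum_{s\le t}\kappa_s^2e_s^2,\qquad K_t=\sum_{s\le t}\kappa_s(2-\kappa_s).$$

**Lemma 3** [Forecast-to-wealth expansion]. *Consider a pooled rule whose fractions $\kappa_t\in(0,1]$ are deterministic and nonincreasing, with $t^{1/4}\kappa_t$ nondecreasing. The following hold a.s. on the event $(m_t,v_t)\to(\mu^*,\sigma^2)$.*

*(a) For some $\Delta_0>0$, uniformly in $|\Delta|\le\Delta_0$,*

$$2\sigma^2\log M_t(\mu)=\big(1+o(1)+O(|\Delta|)\big)K_t\Delta^2+2B_t\Delta-(1+o(1))E_t+O(1),\tag{7}$$

*where $B_t=O(\kappa_tL_t)+\sum_{s\le t}\kappa_s(1-\kappa_s+o(1))e_s$, the last $o(1)$ being as $s\to\infty$.*

*(b) For the moment stake with $\delta\ge1/2$ and any $\Delta_1>0$, there is a finite round by which all candidates with $|\Delta|\ge\Delta_1$ are rejected.*

**Theorem 1** [The attainable widths]. *Let $w_t>0$ with $tw_t^2$ nondecreasing, and put*

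$$\Sigma_p=\sum_{t\ge1}\frac1{t\,(tw_t^2)^{p+1}}.$$

*(a) If $\Sigma_p=\infty$, then every rule of order $p$ satisfies, for almost every tilt,*

$$\mathbb P_\theta\big(|\mathcal C_t|=O(w_t)\big)\le\alpha.$$

*(b) If $p\in\{0,1\}$ and $\Sigma_p<\infty$, then one rule of order $p$ has $|\mathcal C_t|=O(w_t)$ a.s. under every $P$ with $\sigma^2>0$. For $p=1$, Algorithm 1 does so with any bank, $r_t\equiv0$, and suitable deterministic $\kappa_t\to0$.*

For pooled rules, the criterion is therefore $\sum_tt^{-3}w_t^{-4}<\infty$. Part (a) also excludes the iterated-logarithm width for every finite order.

The obstruction is not confined to rare rounds. At most $\epsilon n$ indices $j\le n$ have $\beta_j>1/(\epsilon n)$. So for a long horizon $T=2^n$, inequality (6) with $p=1$ forces widths of order $(\log T)^{1/4}/\sqrt t$ at most dyadic rounds $t\le T$, in the averaged sense of (6). This holds even for rules tuned to $T$.

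**Remark 1** ["Good" simulators under Theorem 1]. Denser banks, better trust updates and online adaptation cannot move the threshold. Neither can giving each of finitely many simulators its own account. Conversely, Algorithm 1 reaches every attainable rate with any bank, so the decisive design choice is the schedule $\kappa_t$. The null set in (a) is necessary. With exact moments, $\kappa_t\equiv1$ and $\delta\ge1/2$, Lemma 3 gives the stake (3) a width of $O(L_t/t)$.

#### 3) The attainable width under fast wealth growth

The pooled rules in Theorem 1(b) have growth rate zero. The next theorem shows that this sacrifice is unavoidable.

**Theorem 2** [Growth costs width]. *Consider a single account of order one, such as a pooled rule. For almost every tilt, the following holds. If $\mathbb P_\theta(\log M_t(\mu_0)\ge\gamma t)\to1$ for some candidate $\mu_0$ and some $\gamma>0$, then*

$$\mathbb P_\theta\Big(|\mathcal C_t|=o\big(\sqrt{\log t/t}\big)\Big)\le\alpha.$$

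The ideal Kelly oracle of [1], which bets with the true moments, has a positive growth rate at every false candidate near $\mu^*$. Hence Theorem 2 applies whenever the expected average wealth regret of [1] tends to zero.

At full Kelly, the width has an exact formula. Define

$$\rho_t=\min_{s\le t}\sqrt{(1+E_s)/K_s}.$$

When $\kappa_t\equiv1$, this is essentially the smallest root-mean-square forecast error so far.

**Theorem 3** [Exact width at a constant fraction].

*(a) Consider a pooled rule with $\kappa_t\equiv1$. For almost every tilt, a.s. on the event that $(m_t,v_t)\to(\mu^*,\sigma^2)$ and $\mu^*$ is never rejected,*

$$|\mathcal C_t|\ge(2-o(1))\rho_t\ge(2-o(1))\,\sigma\sqrt{\log t/t}.$$

*For the moment stake with $\delta\ge1/2$, moreover, $|\mathcal C_t|\sim2\rho_t$.*

*(b) Consider Algorithm 1 with any bank, $r_t\equiv0$ and $\kappa_t\equiv\kappa\in(0,1]$. Under every $P$ with $\sigma^2>0$, a.s. on the event that $\mu^*$ is never rejected,*

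$$|\mathcal C_t|\sim2\sigma\sqrt{\frac{\kappa}{2-\kappa}\cdot\frac{\log t}{t}}.$$

**Remark 2** ["Good" simulators under Theorem 3]. In the setting of (a), a bank should be judged by the cumulative squared error of its pooled mean. Its variance forecast need only be consistent. For almost every tilt, no such bank improves the leading constant of simulator-free aGRAPA. By (b), half Kelly is asymptotically narrower than all of them by a factor of at least $\sqrt3$.

#### 4) The attainable width with abstention

A dead zone violates (5) for every $p$, since it places no stake on candidates near the forecast. This adapts the thresholding idea of [5] to all candidates at once and to an unknown distribution.

**Theorem 4** [Abstention removes both barriers]. *Fix $\epsilon>0$. Run Algorithm 1 with any bank, $\kappa_t\equiv1$, and $r_t=(1+\epsilon)\sqrt{2v_t\log\log t/t}$ for $t\ge3$. Under every $P$ with $\sigma^2>0$, a.s.,*

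$$|\mathcal C_t|\le2(1+\epsilon+o(1))\,\sigma\sqrt{2\log\log t/t},\qquad \sup_\mu|\log M_t^*(\mu)-\log M_t(\mu)|=o(t),$$

*where $M_t^*$ is the wealth of stake (3) with the true moments.*

Infinite mixtures already combine this order of width with fast growth [8]. Theorem 4 shows that one forecast suffices, once it is allowed to abstain.

## III. Example

Take a pass-or-fail test, for which the tilts are all success rates $\mu^*\in(0,1)$. The table specializes the theorems, each under its stated conditions. No experiments are reported.

| Betting method | Certificate width |
|---|---|
| Order-zero stakes | $O\big(t^{-1/2}(\log t)^{1/2}(\log\log t)^b\big)$ is attainable iff $b>1/2$ |
| Pooled, full Kelly, consistent moments | at best $(2+o(1))\sigma\sqrt{\log t/t}$ |
| Algorithm 1, half Kelly | $\sim2\sigma\sqrt{\log t/(3t)}$ |
| Pooled, any bank and fractions | $O\big(t^{-1/2}(\log t)^{1/4}(\log\log t)^b\big)$ is attainable iff $b>1/4$ |
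| Algorithm 1 with a dead zone | $O\big(t^{-1/2}(\log\log t)^{1/2}\big)$ |

These statements concern long test campaigns. They do not contradict the small-sample gains observed in [1].

## IV. Future Work

Open questions include the best constant for pooled rules at a finite horizon, and how to size the dead zone when only a few dozen real trials are available.

## References

[1] Y. Chen and B. Weng, "Betting for sim-to-real performance certificates," arXiv:2608.21572, 2026.

[2] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, 2024.

[3] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, 1956.

[4] H. Wang, S. Agrawal and A. Ramdas, "Almost sure null bankruptcy of testing-by-betting strategies," arXiv:2602.08888, 2026.

[5] H. Robbins and D. Siegmund, "The expected sample size of some tests of power one," *Ann. Statist.*, 1974.

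[6] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, 2021.

[7] F. Orabona and K.-S. Jun, "Tight concentrations and confidence sequences from the regret of universal portfolio," *IEEE Trans. Inf. Theory*, 2024.

[8] S. Agrawal and A. Ramdas, "Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret," arXiv:2604.20172, 2026.

[9] F. Orabona, "Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization," arXiv:2610.25821, 2026.

[10] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, 1964.

[11] S. Shekhar and A. Ramdas, "On the near-optimality of betting confidence sets for bounded means," arXiv:2310.01547, 2023.

[12] Z. Mahboob, Y. Chen and B. Weng, "Betting for sim-to-real performance evaluation," arXiv:2604.24018, 2026.

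[13] V. Kilian, S. Cortinovis and F. Caron, "Asymptotically log-optimal Bayes-assisted confidence sequences for bounded means," arXiv:2605.07964, 2026.

[14] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, 1984.

[15] A. P. Dawid, "Statistical theory: The prequential approach," *J. R. Stat. Soc. A*, 1984.

[16] J. Ville, *Étude critique de la notion de collectif*, 1939.

[17] C. Z. Wei, "On predictive least squares principles," *Ann. Statist.*, 1992.

[18] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

---

# Supplementary Material

## V. Proofs

Write $\xi_t=y_t-\mu^*$ and $S_t=\sum_{s\le t}\xi_s$. Besides the classical law of the iterated logarithm (LIL), three standard facts are used.

- **(F1)** A nonnegative supermartingale starting at $1$ ever reaches $z$ with probability at most $1/z$ [16].
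- **(F2)** Partial sums of uniformly bounded martingale differences are $O(L_t)$ a.s.
- **(F3)** For predictable $c_s$ and uniformly bounded martingale differences $\eta_s$, a.s. $\sum_{s\le t}c_s\eta_s=O(1)+o\big(\sum_{s\le t}c_s^2\big)$.

### A. Proof for Lemma 1

Let $J=[a,1-a]$, $z=m_t-\mu$, and $\omega(z)=\min\{|z|/v_t,1\}$. On $J$, the clipping limits have magnitude in $[1-\delta,1/a]$, and all wealth factors lie in $[\delta,1/a]$. The first fact gives the order-zero claim.

Since $|z|\le1$, we have $\omega(z)/2\le|z|/(v_t+z^2)\le|z|/v_t$. Hence the moment stake satisfies

$$\tfrac12\delta(1-\delta)\,\omega(z)\le|h_t(\mu)|\le\omega(z)/a.\tag{8}$$

For the exact stake, the derivative of the objective in (4) is

$$z-\lambda\,\mathbb E_{Q_t}\frac{(Y-\mu)^2}{1+\lambda(Y-\mu)}.$$

The expectation lies between $a(v_t+z^2)$ and $(v_t+z^2)/\delta$. So $|h_t|\le|z|/(av_t)$, and either $h_t$ is a clipping limit or $|h_t|\ge\delta|z|/(v_t+z^2)$. Thus (8) holds again.

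Now (5) with $p=1$ follows from $\omega(z)\le\max\{1,|z/z'|\}\,\omega(z')$. Multiplying by $\kappa_t$ preserves it. In [1], a constant $\kappa$ sits inside the clip, which changes (3) only by a factor in $[\kappa,1]$. ∎

### B. Proof for Proposition 1

$M_t(\mu^*)$ is a nonnegative martingale starting at $1$. Apply (F1). ∎

### C. Proof for Lemma 2

Choose $a\le1/4$ so that $\Lambda'(\Theta)\subset[2a,1-2a]$. Set $J=[a,1-a]$, $w_0=a$, $A=A_J$, and $\sigma_0^2=\inf_\Theta\Lambda''>0$. Let

$$\overline{\mathbb P}=\int_\Theta\mathbb P_\theta\,\varphi(\theta)\,d\theta,$$

a measure of mass at most one. Projecting $m_t$ onto $J$ cannot decrease the right side of (5), so assume $m_t\in J$. The constants $c,C>0$ may change from line to line. They depend only on $P_0$, $\Theta$, and the quantities listed in the lemma.

For each of the $k$ accounts, define

$$V_t(\mu)=1+\sum_{s\le t}\lambda_s(\mu)^2,\qquad D_t(\mu)=\max_{\tau\le t}\frac{|\Delta|\sum_{s\le\tau}|\lambda_s(\mu)|}{V_\tau(\mu)}.$$

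**Step 1: rejection requires a large $D_t$.** We show that there is $\eta=\eta(\epsilon)>0$ such that, for all $\theta\in\Theta$, $\mu\in J$ and $t$,

$$\mathbb P_\theta\big(\mu\text{ is rejected by round }t,\text{ and all accounts have }D_t(\mu)\le\eta\big)\le\alpha+\epsilon.\tag{9}$$

For one account, put

$$Z_s=\frac{1+\lambda_s(\mu)(y_s-\mu)}{1+\lambda_s(\mu)\Delta},\qquad N_\tau=\prod_{s\le\tau}Z_s.$$

Given the past, $Z_s$ has mean one and variance at least $a^2\sigma_0^2\lambda_s(\mu)^2$. Also $Z_s\le1/(a\delta)$. Therefore

$$\mathbb E\big[\sqrt{Z_s}\,\big|\,\mathcal F_{s-1}\big]=1-\tfrac12\,\mathbb E\Big[\frac{(Z_s-1)^2}{(\sqrt{Z_s}+1)^2}\,\Big|\,\mathcal F_{s-1}\Big]\le e^{-c\lambda_s(\mu)^2}.$$

So $N_\tau$ is a martingale, and $\sqrt{N_\tau}\,e^{c(V_\tau-1)}$ is a supermartingale. By (F1), outside an event of probability $\epsilon/2$, every account satisfies $N_\tau\le(2k/\epsilon)^2e^{-2c(V_\tau-1)}$ for all $\tau$.

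If also $D_t\le\eta$, the account's wealth at any $\tau\le t$ is at most

$$N_\tau e^{\eta V_\tau}\le N_\tau+(2k/\epsilon)^2\sup_{V\ge1}e^{-2c(V-1)}(e^{\eta V}-1).$$

The last term tends to zero with $\eta$. Rejection then requires the weighted average of the martingales $N_\tau$ to reach $1/\alpha$ minus this term. For small $\eta$, (F1) bounds that probability by $\alpha+\epsilon/2$. This proves (9).

**Step 2: the budget at the true mean.** Divide time into epochs $I_0=\{1\}$ and $I_i=\{2^{i-1}+1,\ldots,2^i\}$. For each account, set

$$X_i=\sum_{s\in I_i}\lambda_s(\mu^*)^2,\qquad Y_i=1+\sum_{l<i}X_l,\qquad U_i=\frac1{Y_i}-\frac1{Y_{i+1}}.$$

Then, on every path,

$$\sum_iU_i\le1,\qquad U_i\ge\tfrac12\min\{X_i/Y_i^2,\ 1/Y_i\}.\tag{10}$$

**Step 3: stakes elsewhere force stakes at the true mean.** We show that for $u\in(0,1]$, outside an event of $\overline{\mathbb P}$-measure $Cu$,

$$\sum_{s\in I_i}|\lambda_s(\mu)|\le Cu^{-p}\big(1+2^{i/2}|\Delta|\big)^p\sqrt{2^iX_i}\quad\text{for all }\mu\in J.\tag{11}$$

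Give $\theta$ the standard normal prior on $\mathbb R$. Its posterior log-density given $\mathcal F_t$ has second derivative in $[-1-t/4,-1]$. Comparison with a Gaussian centered at the mode bounds the posterior density by $\sqrt{(1+t/4)/(2\pi)}\le\sqrt t/2$. Hence, for any $\mathcal F_t$-measurable $m$,

$$\Pr\big(\theta\in\Theta,\ |m-\mu^*|\le z\mid\mathcal F_t\big)\le z\sqrt t/\sigma_0^2.\tag{12}$$

Let $z_i=2^{-i/2}/4$. For $s\in I_i$, put $\nu_s=m_s+z_i$ if $m_s\le1/2$, and $\nu_s=m_s-z_i$ otherwise. Then $\nu_s\in J$, and $\ell_s=|\lambda_s(\nu_s)|$ is $\mathcal F_{2^i}$-measurable.

Call round $s$ *lucky* if $|m_s-\mu^*|\le uz_i$. Apply (12) at $t=2^i$ and the conditional Markov inequality. Outside measure $Cu$, lucky rounds carry at most half of $\sum_{I_i}\ell_s$. In all other rounds, (5) gives $\ell_s\le Au^{-p}|\lambda_s(\mu^*)|$. Thus

$$\sum_{I_i}\ell_s\le2Au^{-p}\sum_{I_i}|\lambda_s(\mu^*)|.$$

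Next apply (5) with $\mu'=\mu^*$ if $|m_s-\mu^*|\ge z_i$, and with $\mu'=\nu_s$ otherwise. For every $\mu\in J$,

$$|\lambda_s(\mu)|\le A(1+|\Delta|/z_i)^p\big(|\lambda_s(\mu^*)|+\ell_s\big).$$

Summing over $I_i$ and using Cauchy–Schwarz proves (11).

**Step 4: a nearby candidate inherits those stakes.** Draw $\mu$ uniformly from $[\mu^*,\mu^*+w]\subset J$, using independent randomness. Condition on everything else. For each round, $|m_s-\mu|\le uw$ has probability at most $2u$.

By Markov's inequality, outside probability $4u$, such rounds carry at most half of the sum $Y_i-1$. In all other rounds, (5) gives $|\lambda_s(\mu^*)|\le A(2/u)^p|\lambda_s(\mu)|$. Hence, outside that event,

$$V_\tau(\mu)\ge cu^{2p}Y_i\quad\text{for all }\tau\ge\min I_i.\tag{13}$$

**Step 5: combine the epochs.** Let $t=2^j$ and $g=2^jw^2\ge1$. Use (11) and (13) in each epoch $i\le j$, with

$$u_i=u\,2^{-(j-i)/(12p+12)}.$$

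Choose $u=u(\epsilon)$ so that the exceptional events, over all epochs and accounts, have total measure at most $\epsilon$. Work outside them.

For $\tau\le t$, let $T_i=w\sum_{s\in I_i,\,s\le\tau}|\lambda_s(\mu)|/V_\tau(\mu)$. This is zero unless $\tau\ge\min I_i$. By (11) and (13),

$$T_i\le Cu_i^{-3p}\,2^{(i-j)/2}\,g^{(p+1)/2}\sqrt{X_i}/Y_i.$$

By Cauchy–Schwarz and (13),

$$T_i\le\frac{2^{i/2}w}{\sqrt{V_\tau(\mu)}}\le Cu_i^{-p}\,2^{(i-j)/2}\sqrt{g/Y_i}.\tag{14}$$

Taking the smaller bound and using (10) gives $T_i\le C_\epsilon2^{(i-j)/4}g^{(p+1)/2}\sqrt{U_i}$. Summing over $i$ and applying Cauchy–Schwarz once more,

$$D_t(\mu)^2\le C_\epsilon\,g^{p+1}\sum_{i\le j}2^{(i-j)/4}U_i.$$

Let $\beta_j$ be the average over accounts of $(1-2^{-1/4})\sum_{i\le j}2^{(i-j)/4}\int U_i\,d\overline{\mathbb P}$. By (10), $\sum_j\beta_j\le1$. Let $G$ be the event that some account has $D_t(\mu)>\eta$. Markov's inequality gives

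$$\overline{\mathbb P}(G)\le\epsilon+C_\epsilon\,g^{p+1}\beta_j.$$

If $|\mathcal C_t|\le\epsilon w$, the random candidate is rejected with conditional probability at least $1-\epsilon$. So (9) yields, for every $\theta\in\Theta$,

$$\mathbb P_\theta(|\mathcal C_t|\le\epsilon w)\le\alpha+2\epsilon+\mathbb P_\theta(G).\tag{15}$$

Integrating proves (6). ∎

### D. Proof for Lemma 3

The assumptions give $\kappa_t\le\kappa_s\le\kappa_t(t/s)^{1/4}$ for $s\le t$, and $0\le\kappa_s-\kappa_{s+1}\le\kappa_s/s$. Hence $K_t$ and $\sum_{s\le t}\kappa_s$ are both of exact order $t\kappa_t$. By (F2) and summation by parts, bounded martingale differences $\eta_s$ satisfy

$$\sum_{s\le t}\kappa_s\eta_s=O(\kappa_tL_t).\tag{16}$$

**Step 1: smoothness of the stakes.** Call round $s$ *regular* if $|e_s|\le\Delta_0$ and $|v_s-\sigma^2|\le\sigma^2/2$. This is a predictable condition. For a small deterministic $\Delta_0$, a regular round has the following properties on $|\Delta|\le\Delta_0$:

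- $h_s$ is unclipped, and $|h_s|\le1/2$.
- Its first three derivatives in $\Delta$ are bounded by a deterministic constant.
- At $\mu=m_s$, it vanishes and has derivative $1/v_s$.

For (3), these are immediate. For (4), apply the implicit function theorem to $\mathbb E_{Q_s}[(Y-\mu)/(1+\lambda(Y-\mu))]$. This function equals $m_s-\mu$ at $\lambda=0$. On $|\lambda|\le1/2$, its partial derivatives of each order are uniformly bounded, and its $\lambda$-derivative is at most $-4v_s/9$.

On the event of the lemma, only finitely many rounds are irregular. They contribute $O(1)$ to (7), and we omit them below.

**Step 2: expand each round.** Let $f_s(\Delta)=\log[1+\lambda_s(\xi_s+\Delta)]$, with primes denoting derivatives in $\Delta$. At $\Delta=0$,

$$\lambda_s=(1+o(1))\frac{\kappa_se_s}{\sigma^2},\qquad\lambda_s'=(1+o(1))\frac{\kappa_s}{\sigma^2},\qquad\lambda_s''=O(\kappa_s).$$

All three are predictable. Differentiating gives

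$$\begin{aligned}
f_s(0)&=\lambda_s\xi_s-\tfrac12\lambda_s^2\xi_s^2+O(|\lambda_s|^3),\\
f_s'(0)&=\big[\lambda_s'\xi_s+\lambda_s\lambda_s'(\sigma^2-\xi_s^2)\big]+\lambda_s(1-\lambda_s'\sigma^2)+O(\lambda_s^2),\\
f_s''(0)&=\lambda_s''\xi_s+2\kappa_s/\sigma^2-\kappa_s^2\xi_s^2/\sigma^4+o(\kappa_s).
\end{aligned}$$

Moreover, $f_s'''=O(\kappa_s)$ uniformly on $|\Delta|\le\Delta_0$.

By (F3), the first line sums to $-(1+o(1))E_t/(2\sigma^2)+O(1)$. By (16), the second sums to $B_t/\sigma^2$, with $B_t$ of the stated form, and the third sums to $(1+o(1))K_t/\sigma^2$. Taylor's theorem proves (a).

**Step 3: distant candidates.** The moment stakes converge uniformly in $\mu$ to the bounded function $h=\mathrm{clip}_\delta\{\Delta/(\sigma^2+\Delta^2)\}$. All wealth factors are at least $1/2$. So replacing $h_s$ by $h$ changes the log-wealth by $o(t\kappa_t)$, uniformly in $\mu$.

Use $\log(1+z)\ge z-0.8z^2$ for $z\ge-1/2$, together with $\kappa_s^2\le\kappa_s$. Apply (16) to $\xi_s$ and $\xi_s^2-\sigma^2$. Uniformly in $\mu$,

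$$\frac{\log M_t(\mu)}{\sum_{s\le t}\kappa_s}\ge h\Delta-0.8h^2(\sigma^2+\Delta^2)-o(1)\ge0.2\,h\Delta-o(1).$$

The product $h\Delta$ is bounded away from zero on $|\Delta|\ge\Delta_1$. This proves (b). ∎

### E. Proof of Theorem 1

Write $g_t=tw_t^2$. Rescaling $w_t$ by a constant, assume $g_1=1$.

**Step 1: a divergent series.** By Cauchy condensation, $\sum_jg_{2^j}^{-p-1}=\infty$. Fix $\Theta$ and take $\beta_j$ from Lemma 2. Since $\sum_{j\ge1}(\beta_j+j^{-2})<\infty$, there is a subsequence along which

$$g_{2^j}^{\,p+1}(\beta_j+j^{-2})\to0.$$

Along it, $w_{2^j}\to0$ as well.

Fix an integer $R\ge1$. Apply (6) with $w=Rw_{2^j}/\epsilon$, pass to the limit along the subsequence, and then let $\epsilon\to0$. Fatou's lemma gives

$$\liminf_t\mathbb P_\theta(|\mathcal C_t|\le Rw_t)\le\alpha\quad\text{for almost every }\theta\in\Theta.$$

The event $\{|\mathcal C_t|=O(w_t)\}$ is the increasing union over $R$ of the events $\{|\mathcal C_t|\le Rw_t\text{ for all }t\}$. Its probability is therefore at most $\alpha$. Exhausting $\mathbb R$ by bounded intervals proves (a).

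**Step 2: a convergent series, $p=0$.** Use two equally weighted accounts with stakes $\pm b_t$, as in the hedged method [2]. Take $b_t=c/(tw_t)$ with $c=\min\{1/2,1-\delta\}$.

Then $b_t$ is nonincreasing, $\sum_tb_t^2<\infty$, and $\sum_{s\le t}b_s\ge c/w_t$. By (F3) and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, one of the accounts has log-wealth at least $c|\Delta|/w_t-O(1)$, uniformly in $\mu$. Hence $|\mathcal C_t|=O(w_t)$.

**Step 3: a convergent series, $p=1$.** Set

$$\kappa_t=\max_{s\le t}\,(s/t)^{1/4}/g_s.$$

This sequence meets the assumptions of Lemma 3, and $\kappa_t\ge1/g_t$. Since $g_t$ is nondecreasing, $\kappa_t^2\le t^{-1/2}\sum_{s\le t}s^{-1/2}g_s^{-2}$. Therefore $\sum_t\kappa_t^2/t\le3\Sigma_1<\infty$. By monotonicity, $\kappa_t^2\log t=O(1)$.

In Algorithm 1, $v_t\to\sigma^2$ a.s. and

$$e_t=S_{t-1}/(t-1)+O(1/t),\tag{17}$$

with a deterministic constant. Thus $\mathbb Ee_t^2=O(1/t)$, and $E_t$ is a.s. bounded. The LIL gives $e_t=O(L_t/t)$, so $B_t=O(\kappa_tL_t)$.

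Choose $\Delta_1\le\Delta_0$ so that the $O(|\Delta|)$ term in (7) is at most $1/2$ in magnitude for $|\Delta|\le\Delta_1$. Lemma 3(b) eventually removes all other candidates. By (7), the survivors satisfy

$$|\Delta|=O\big(L_t/t+(t\kappa_t)^{-1/2}\big)=O\big((t\kappa_t)^{-1/2}\big)=O(w_t).\qquad∎$$

### F. Proof of Theorem 2

Use the notation of the proof for Lemma 2, with $p=1$ and a small rational $a$.

**Step 1: reduce to countably many cases.** Let $H_t=\sum_{s\le t}(|\lambda_s(a)|+|\lambda_s(1-a)|)$. For $\mu_0\in J$, one endpoint of $J$ is at least as far from $m_s$ as $\mu_0$ is. So (5) gives $\log M_t(\mu_0)\le AH_t$.

It therefore suffices to treat the measurable sets

$$\Theta'=\{\theta\in\Theta:\mathbb P_\theta(H_t\ge\gamma t)\to1\},$$

for $\Theta$ with integer endpoints and rational $a,\gamma>0$. Restrict $\overline{\mathbb P}$ to one such set, and fix $\epsilon\in(0,1)$.

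**Step 2: growth forces large stakes at the true mean.** Put

$$b_i=2^{-i}\sum_{s\in I_i}\big(|\lambda_s(a)|+|\lambda_s(1-a)|\big)\le2/a.$$

Then $2\sum_{i<n}b_i\ge\sum_{j<n}2^{-j}H_{2^j}$. The fraction of $j<n$ with $H_{2^j}\ge\gamma2^j$ tends to one in measure. So for large $n$, outside measure $\epsilon$, we have $\sum_{i<n}b_i\ge\gamma n/4$.

Apply (11) with one parameter $u'$ in all epochs. It gives $b_i\le C\sqrt{X_i}/u'$, except in epochs whose expected number is at most $Cu'n$. For small $u'$, outside further measure $\epsilon$, those epochs contribute at most $\gamma n/8$ to $\sum_{i<n}b_i$. Cauchy–Schwarz then gives

$$Y_n\ge\frac1n\Big(\sum_{i<n}\sqrt{X_i}\Big)^2\ge c_1n,$$

where $c_1>0$ does not depend on $n$.

**Step 3: nearby candidates survive.** Let $t=2^j$, $n=\lceil j/2\rceil$, and $w^2=c_2j2^{-j}$. Draw $\mu$ and choose the $u_i$ as in the proof for Lemma 2.

Use the last bound in (14) for $i\ge n$, and $T_i\le2^{i/2}w$ for $i<n$. Outside total measure $3\epsilon$,

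$$D_t(\mu)\le C_\epsilon\sqrt{c_2/c_1}+C\sqrt{c_2j}\,2^{-j/4}.$$

For small $c_2$ and large $j$, this is at most $\eta$. By (15),

$$\int_{\Theta'}\Big[\mathbb P_\theta\big(|\mathcal C_{2^j}|\le\epsilon\sqrt{c_2j2^{-j}}\big)-\alpha\Big]_+\varphi(\theta)\,d\theta\le5\epsilon.$$

If $|\mathcal C_t|=o(\sqrt{\log t/t})$, the event in this display holds for all large $j$. Apply Fatou's lemma and let $\epsilon\to0$. ∎

### G. Proof of Theorem 3

**Step 1: from forecast error to width.** Let $\kappa_t$ be constant. Work on the event that the moments converge to the true ones and $\mu^*$ is never rejected. Suppose for now that

$$E_t\to\infty,\qquad B_t=o\big(\sqrt{tE_t}\big).\tag{18}$$

Then (7) becomes

$$2\sigma^2\log M_s(\mu)=K_s\Delta^2-E_s+\big(o(1)+O(|\Delta|)\big)\big(K_s\Delta^2+E_s\big).\tag{19}$$

Since $e_s\to0$, we have $\rho_t\to0$, and the round attaining $\rho_t$ tends to infinity. Fix $\eta\in(0,1)$. By (19), there is a finite $t_1$ such that, for large $t$, every candidate with $|\Delta|\le(1-\eta)\rho_t$ has wealth below one in rounds $t_1,\ldots,t$.

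In each of the finitely many earlier rounds, wealth is continuous in $\mu$ and is below $1/\alpha$ at $\mu^*$. (For (4), continuity follows from strict concavity.) So these candidates survive when $t$ is large, and $|\mathcal C_t|\ge2(1-\eta)\rho_t$.

Conversely, apply (19) at the round attaining $\rho_t$. For a small fixed $\Delta_1$, it rejects all candidates with $(1+\eta)\rho_t\le|\Delta|\le\Delta_1$. When Lemma 3(b) applies, all more distant candidates are rejected too. Thus $|\mathcal C_t|\sim2\rho_t$ in that case.

**Step 2: the error of an arbitrary forecast.** This step follows the prequential argument of [14], [15]. Let $\theta_s=(\Lambda')^{-1}(m_s)$ when this is defined, and $\theta_s=0$ otherwise. Put

$$q_t=\prod_{s\le t}e^{\theta_sy_s-\Lambda(\theta_s)},\qquad p_t(\theta)=\prod_{s\le t}e^{\theta y_s-\Lambda(\theta)},\qquad\bar p_t=\int_{\mathbb R}p_t(\theta)\varphi(\theta)\,d\theta.$$

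Under the Gaussian mixture of the laws $\mathbb P_\theta$, the ratio $q_t/\bar p_t$ is a nonnegative martingale. Hence it is $\mathbb P_\theta$-a.s. bounded for almost every $\theta$. Fix such a $\theta$.

By convexity, $\Lambda(\theta+z)-\Lambda(\theta)-z\mu^*\ge c\min\{z^2,|z|\}$ for some $c>0$. Splitting the integral at $|z|=1$ gives, a.s. for large $t$,

$$\bar p_t/p_t(\theta)\le Ct^{-1/2}e^{S_t^2/(4ct)}+e^{-ct/2}.$$

By the LIL, $\log[p_t(\theta)/q_t]\ge\frac12\log t-O(\log\log t)$.

On the event $m_s\to\mu^*$, we have $\theta_s-\theta=(1+o(1))e_s/\sigma^2$. With $\kappa_t\equiv1$, Taylor's theorem and (F3) give

$$\log\frac{p_t(\theta)}{q_t}=\sum_{s\le t}\big[(\theta-\theta_s)\xi_s+\Lambda(\theta_s)-\Lambda(\theta)-(\theta_s-\theta)\mu^*\big]=(1+o(1))\frac{E_t}{2\sigma^2}+O(1).$$

Hence $E_t\ge(1-o(1))\sigma^2\log t$. Since $\log s/s$ is eventually decreasing, $\rho_t\ge(1-o(1))\sigma\sqrt{\log t/t}$.

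Finally, $\kappa_t\equiv1$ gives $B_t=O(L_t)+o\big(\sum_{s\le t}|e_s|\big)=o(\sqrt{tE_t})$. So (18) holds, and Step 1 proves (a).

**Step 3: the error of the blended forecast.** The following calculation is classical (cf. [17]). For $s\ge2$,

$$\frac{S_{s-1}^2}{s(s-1)}=\frac{\xi_s^2}{s}+\frac{2S_{s-1}\xi_s}{s}+\frac{S_{s-1}^2}{s-1}-\frac{S_s^2}{s}.$$

Sum over $s\le t$. By (F3) and the LIL, the sum of the left side is $(1+o(1))\sigma^2\log t$.

By (17), $E_t\sim\kappa^2\sigma^2\log t$ and $B_t=O(L_t)$. So (18) holds. Since $K_t=\kappa(2-\kappa)t$, Step 1 proves (b). ∎

### H. Proof of Theorem 4

Since $r_t\to0$ and $(m_t,v_t)\to(\mu^*,\sigma^2)$, the stakes converge to the oracle's stakes uniformly in $\mu$. All wealth factors are at least $1/2$, so the regret claim follows. Step 3 of the proof for Lemma 3 uses only this uniform convergence, so Lemma 3(b) holds here as well.

Let $\bar r_t=(1+\epsilon)\sigma\sqrt{2\log\log t/t}$. The LIL gives

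$$\limsup_t|e_t|/\bar r_t=1/(1+\epsilon),\qquad v_t-\sigma^2=O(\bar r_t),\qquad r_t-\bar r_{t-1}=O(\bar r_t^2).$$

The increments of $m_t$, $v_t$ and $r_t$ are $O(1/t)$. Steps 1–3 hold a.s., uniformly over $|\Delta|\le4\bar r_t$.

**Step 1: early rounds cost a bounded amount.** Fix $\zeta>0$ with $4\sqrt\zeta<\epsilon/(1+\epsilon)$, and let $n=\lfloor\zeta t\rfloor$. The sequence $\bar r_s$ is eventually decreasing, and $\bar r_t/\bar r_n\to\sqrt\zeta$.

Hence there is a finite $s_0$ such that, for large $t$, the candidate lies in the dead zone throughout rounds $s_0,\ldots,n$. Likewise, $|\hat\mu_n-\mu|\le\bar r_n$. In particular, $\log M_n(\mu)\ge-O(1)$.

**Step 2: linearize the later rounds.** Put

$$\bar d_s=\mathrm{sign}(\hat\mu_{s-1}-\mu)\big(|\hat\mu_{s-1}-\mu|-\bar r_{s-1}\big)_+.$$

For $n<s\le t$, the stakes are unclipped and $O(\bar r_t)$. Both $c_s=\lambda_s-\bar d_s/\sigma^2$ and $c_s=\lambda_s^2$ satisfy

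$$c_s=O(\bar r_t^2),\qquad c_{s+1}-c_s=O(1/t).$$

For such coefficients, and for $\eta_s=\xi_s$ or $\eta_s=\xi_s^2-\sigma^2$, we claim that $\sum_{n<s\le t}c_s\eta_s=o(t\bar r_t^2)$.

To see this, cut the integers into consecutive blocks of a fixed length $\ell$. Freezing $c_s$ on each block and dropping the incomplete blocks costs $O(\ell)=o(t\bar r_t^2)$. The strong law for the absolute block sums of $\eta_s$ bounds the rest by $O(t\bar r_t^2/\sqrt\ell)$ for large $t$, with a constant independent of $\ell$. Since $\ell$ is arbitrary, the claim follows.

Expand the logarithm to second order, with total remainder $O(t\bar r_t^3)$. Together with Step 1, the claim gives

$$\sigma^2\log M_t(\mu)\ge\sum_{n<s\le t}\big[\bar d_s(y_s-\mu)-\bar d_s^2/2\big]-o(t\bar r_t^2).\tag{20}$$

**Step 3: telescope.** This step is a follow-the-leader argument [18]. Define

$$\Phi_s=\max_{d\in\mathbb R}\big\{s\,d(\hat\mu_s-\mu)-sd^2/2-s\bar r_s|d|\big\}=\frac s2\big(|\hat\mu_s-\mu|-\bar r_s\big)_+^2.$$

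The maximizer is $\bar d_{s+1}$. Since $s\bar r_s$ increases,

$$\Phi_s-\Phi_{s-1}\le\bar d_{s+1}(y_s-\mu)-\bar d_{s+1}^2/2=\bar d_s(y_s-\mu)-\bar d_s^2/2+O(1/t).$$

By Step 1, $\Phi_n=0$. Summing over $n<s\le t$ and using (20),

$$\sigma^2\log M_t(\mu)\ge\frac t2\big(|\hat\mu_t-\mu|-\bar r_t\big)_+^2-o(t\bar r_t^2).\tag{21}$$

**Step 4: control the hull.** Fix $\eta\in(0,1)$. Since $t\bar r_t^2\to\infty$, from some round $t_1$ on, (21) rejects every candidate with $|\Delta|\le4\bar r_t$ and $|\hat\mu_t-\mu|\ge(1+\eta)\bar r_t$. For $t_1$ large, this includes the whole band $3\bar r_t\le|\Delta|\le4\bar r_t$.

Consecutive bands overlap, and rejections are permanent. So by round $t$, all candidates with $3\bar r_t\le|\Delta|\le4\bar r_{t_1}$ are rejected. Lemma 3(b) eventually removes the more distant ones.

Thus, for all large $t$, $\mathcal C_t$ lies within $(1+\eta)\bar r_t$ of $\hat\mu_t$. Letting $\eta\to0$ proves the width bound. ∎
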